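# Stochastic Rising Bandits with a Shared Parameter Vector

Claude

*Autonomous unpublished manuscript*

## Abstract

Rising bandits model the online selection among $K$ optimization algorithms. Metelli et al. (2022) give each algorithm its own parameters and leave open the case in which all of them update one shared vector. We determine the complexity of this case, for a learner that sees only noisy values of the objective. With separate parameters, every learner can be forced to lose $\Omega(K)$ times as much as the best algorithm. With a shared vector, the factor drops to $4$, up to additive terms, and no smaller constant works for all $K$. We also compete with the best progress guaranteed at each level of the objective, whose cumulative loss we denote by $\Lambda$. For deterministic algorithms, horizon $T$ and noise level $\sigma$, the minimax regret is
$$\widetilde\Theta\Big(\min\big\{T,\ K\Lambda,\ K+(K\Lambda)^{3/5}(\sigma^2T)^{1/5}\big\}\Big),\qquad 1\le\Lambda\le T .$$
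One algorithm, `R-sh-UCB`, attains both results without knowing $\Lambda$. It also handles randomized optimizers that improve only on average.

## 1. Introduction

Suppose that $K$ optimization algorithms are available for an unknown objective. In each round we can run one step of one algorithm and obtain a noisy evaluation of the result. What do we lose by not knowing which algorithm to run?

Metelli et al. (2022) formalize this question as a *rested rising* bandit. Each algorithm is an arm, whose payoff is a non-decreasing concave function of its own number of pulls. In the worst case, the answer in that model is negative. Linear regret is unavoidable with two noiseless arms (Fiandri et al., 2024), and the best competitive ratio for the reward grows as $\sqrt K$ (Blum & Ravichandran, 2025; Li, 2026). The reason is that all the work spent on a discarded arm is lost.

In their conclusions, Metelli et al. (2022) propose studying algorithms that act on a *shared* parameter vector. This is what happens when an optimizer, a preconditioner or a step size is changed during a single training run. No work is discarded, but a reward no longer measures the arm just pulled. It measures the accumulated effect of all past pulls, and the last one may contribute only $1/T$ against noise of order one. Moreover, pulling one arm may increase or decrease the progress that another can make.

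**Original Contribution** We study this problem with no structure on the parameter space.

- We design `R-sh-UCB` and bound its regret on every instance (Theorem 4.4). The algorithm tests mixtures of optimizers, then tracks individual ones with a multi-scale estimator.
- We prove a lower bound that matches in $K$, $T$, $\sigma$ and $\Lambda$ simultaneously, up to logarithms (Theorem 4.2).
- When the best increment depends only on the current payoff, we compete with the optimal switching policy. With increments of order $1/T$, the minimax policy regret is $\widetilde\Theta(\min\{T,K^{3/5}T^{4/5}\})$ (Corollary 4.5).
- We show that the loss is at most $4$ times that of the best arm, plus additive terms sublinear in $T$, and that $4$ is optimal (Theorems 5.1 and 5.2).

## 2. Related Works

**Rising Bandits** Heidari et al. (2016) introduced the deterministic rested problem, and Metelli et al. (2022) the stochastic rested and restless ones. Lower bounds are due to Fiandri et al. (2024) in the rested case and Migali et al. (2025) in the restless case. In graph-triggered bandits (Genalti et al., 2024), a pull advances the counters of several arms. Each counter advances by one, so arms cannot differ in how fast they improve a common state.

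**Switching Between Optimizers** Measured learning progress has served as a bandit reward in curriculum learning (Lopes & Oudeyer, 2012; Graves et al., 2017). Parker-Holder et al. (2020) use it for hyperparameter schedules under a Gaussian process model. Runtime analyses of switching exist for specific evolutionary algorithms (Lissovoi et al., 2020; Antipov & Doerr, 2026). We know of no published minimax analysis for arbitrary optimizers observed through a noisy objective.

**Techniques** Several of our ingredients are known.

- The potential $S$ below comes from variable drift analysis (Johannsen, 2010).
- Our noiseless algorithm is a lazy greedy rule (Minoux, 1978). Decreasing thresholds appear in Badanidiyuru & Vondrák (2014), and pooled tests in Dorfman (1943).
- Taking the smallest of several confidence bounds follows Seznec et al. (2020).
- The constant $4$ has the same origin as in min-sum set cover (Feige et al., 2004; Streeter & Golovin, 2008). Those results need diminishing returns across actions, which we do not assume.
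- Chaining independent hard problems in a lower bound follows Besbes et al. (2014).

The main new tools are the estimator of Section 4.3 and the masking construction of Appendix B.

## 3. Problem Setting

Let $K,T\ge2$. A *shared bandit* consists of a parameter space $\Theta$, an initial point $\theta_0$, an objective $F:\Theta\to[0,1]$, and Markov kernels $P_1,\dots,P_K$ on $\Theta$, called arms. All of these are unknown to the learner.

In round $t\in[T]$, the learner selects an arm $I_t$, possibly at random, and the parameter moves to $\theta_t\sim P_{I_t}(\cdot\mid\theta_{t-1})$. The payoff is $x_t:=F(\theta_t)$. The learner observes only $R_t=x_t+\xi_t$, where $\xi_t$ is centered and $\sigma^2$-subgaussian given the past, $I_t$ and $\theta_t$. We write $x_0:=F(\theta_0)$ and $F^*:=\sup F$.

**Rising Shared Bandits** For $\theta'\sim P_i(\cdot\mid\theta)$, let $Z:=F(\theta')-F(\theta)$. The *increment* of arm $i$ at $\theta$ is $\gamma_i(\theta):=\mathbb E Z$.

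**Assumption 3.1 (Non-Decreasing Payoff).** There is a known $\nu\ge0$ such that, for all $i$ and $\theta$, we have $\gamma_i(\theta)\ge0$ and
$$\mathbb E\,e^{-\lambda(Z-\gamma_i(\theta))}\le e^{\lambda^2\nu\gamma_i(\theta)/2}\qquad\text{whenever }\lambda\ge0,\ \lambda\nu\le1 .$$

Deterministic arms have $\nu=0$. The inequality also holds whenever $0\le Z\le\nu$, and in general it allows individual steps to lower the objective.

**Assumption 3.2 (Concave Payoff).** For all $i$ and $\theta$, we have $\mathbb E\,\gamma_i(\theta')\le\gamma_i(\theta)$, where $\theta'\sim P_i(\cdot\mid\theta)$.

An instance is *rising* if both assumptions hold. Each arm, run alone from any point, then has a non-decreasing concave mean payoff. The assumptions do not relate different arms.

For example, take a concave $F$ and steps $\theta\mapsto\theta+M_i\nabla F(\theta)$, where $M_i\succ0$ and $F$ is $1$-smooth in the norm induced by $M_i^{-1}$. These arms are rising. Concavity follows, after a linear change of variables, from Barzilai et al. (2025, Theorem 1): on a convex $\beta$-smooth function, gradient descent with step size at most $1.75/\beta$ produces a convex sequence of values.

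**Problem Characterization** For $v\in[x_0,F^*]$, define
$$g_i(v):=\inf\{\gamma_i(\theta):F(\theta)\le v\},\qquad G(v):=\max_{i\in[K]}g_i(v),\qquad S(v):=\int_{x_0}^v\frac{du}{G(u)} .$$
The functions $g_i$ and $G$ are non-increasing. The value $g_i(v)$ is the best one-step convergence guarantee that holds for arm $i$ up to level $v$. The value $S(v)\in[0,\infty]$ is the time needed to reach $v$ using the best guarantee at every level. The *guaranteed curve* and its loss are
$$v(t):=\sup\{v\in[x_0,F^*]:S(v)\le t\},\qquad \Lambda:=\sum_{t=1}^T\big(F^*-v(t)\big).$$
For instance, if one arm satisfies $\gamma_i\ge c(F^*-F)$, then $\Lambda\le1/c$. If one satisfies $\gamma_i\ge c(F^*-F)^2$, then $\Lambda\le c^{-1}\ln(1+cT)$.

**Learning Problem** The loss of a policy $\pi$ is $L(\pi,T):=\mathbb E\sum_{t\le T}(F^*-x_t)$, and its *regret* is
$$\mathcal R(\pi,T):=L(\pi,T)-\Lambda .$$
Its *policy regret*, the notion used by Metelli et al. (2022), is $L(\pi,T)-L^*$, where $L^*:=\inf_{\pi'}L(\pi',T)$.

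**Remark 3.3 (About the Benchmark).** A general benchmark must account for the points to which other arms may lead. Suppose that one arm leads from $\theta_0$ to an absorbing point of payoff $1$, and the other to an absorbing point of payoff $0$, with $x_0=0$. This instance is rising, yet every learner has policy regret at least $T/2$ for one of the two labelings.

The symbols $\lesssim$, $\widetilde{\mathcal O}$ and $\widetilde\Theta$ hide only absolute constants and fixed powers of $\ln T$. All proofs are in the appendices.

## 4. Stochastic Rising Shared Bandits

**Oracle Policy** The *oracle greedy* policy pulls an arm attaining $G(x_{t-1})$. Call an instance *tight* if $\gamma_i(\theta)\le G(F(\theta))$ for all $i$ and $\theta$.

**Proposition 4.1.** *Let Assumption 3.1 hold with $\nu=0$. The oracle greedy policy satisfies $x_t\ge v(t)$ for all $t$. If the instance is tight, then $L^*\ge\Lambda-TG(x_0)$. If it is tight and $v\mapsto v+G(v)$ is non-decreasing, then $L^*\ge\Lambda-2-2\ln T$.*

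The last case includes the direct shared version of a rested bandit, in which each arm has a concave learning curve and resumes it from the current payoff. Formally, $\Theta$ is an interval, $F(\theta)=\theta$, each $\gamma_i$ is non-increasing, and each map $\theta\mapsto\theta+\gamma_i(\theta)$ is non-decreasing. There, regret and policy regret differ by $\mathcal O(\ln T)$.

### 4.1. Lower Bound

Our bounds involve the function
$$\Phi(L):=\min\big\{KL,\ (KL)^{3/5}(\sigma^2T)^{1/5}\big\}.$$

**Theorem 4.2.** *There is an absolute constant $c>0$ with the following property. Let $\sigma\ge0$ and $1\le L\le T$. For every policy $\pi$, there is a rising instance with deterministic arms, $\mathcal N(0,\sigma^2)$ noise and $\Lambda\le L$ such that*
$$\mathcal R(\pi,T)\ge c\,\frac{\min\{T,\ K+\Phi(L)\}}{(\ln T)^{3/5}} .$$

In the hard instances, one hidden arm is faster than the others. After it is pulled, the others slow down until its lead disappears. The difficulty is to arrange this while keeping every arm concave.

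### 4.2. Deterministic Setting

Let $\sigma=\nu=0$, and suppose that $x_0$ is observed. Every past increment of arm $i$ bounds $g_i$ from above at the current level. We let the index $B_i$ be the smallest increment observed for arm $i$, initially $1$, and always pull an arm with the largest index.

**Theorem 4.3.** *Under Assumption 3.1 with $\sigma=\nu=0$, this policy has regret at most $2+K(1+2\ln T)$.*

### 4.3. Stochastic Setting

With noise, detecting an increment $\rho$ takes about $(\sigma/\rho)^{2/3}$ pulls, and testing every arm separately may be too expensive. Interleaving $m$ arms dilutes the increment to $\rho/m$ and multiplies the test length by only $m^{2/3}$. We therefore start with large groups, and halve them only after the progress made has paid for the next tests.

Assume $K\le T$, since otherwise the bound below is trivial. By duplicating arms, make $K$ a power of two with $K\le2T$. Set $\iota:=\ln(10T^5)$ and $\zeta:=\nu\iota$.

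`R-sh-UCB` runs *phases* with thresholds $\rho=\frac12,\frac14,\dots$ until round $T$. A phase ends once it certifies that $G<\rho$ at the highest level reached. It consists of screening followed by tracking, and uses the parameters
$$h:=(\sigma\sqrt\iota/\rho)^{2/3},\qquad \kappa:=\zeta/\rho .$$

**Screening** There are stages $m=K,K/2,\dots,1$. In stage $m$, split the arms into $K/m$ groups of size $m$, and let
$$w_m:=1+\lfloor 7hm^{-1/3}+64\kappa\rfloor .$$
A *test* cycles $2w_m$ times through a group in a fixed order. Its statistic is the mean reward of its second half minus that of its first half. It *passes* if this statistic is at least $\rho w_m/2$.

Test the first group repeatedly until it fails, then the second, and so on. The stage is *completed* at its $(K/m)$-th pass. If all groups fail before that, the phase ends. Tracking starts when stage $1$ is completed.

**Estimator Construction** During tracking, arms are pulled in *runs* of $\ell=2^{p+1}-1$ consecutive rounds. We need the total progress of a run. Short windows at its ends are too noisy, while long windows miss what happens near the ends. We therefore split the progress exactly into one term per scale.

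For $z=(z_0,\dots,z_\ell)$, let $D_k(z)$ be the mean of its last $2^k$ entries minus the mean of its first $2^k$ entries. Put
$$Y_k(z):=D_k(z)-D_{k+1}(z),\qquad k=0,\dots,p .$$
Since $D_{p+1}=0$, these terms sum to $z_\ell-z_0$. For a run, let $\widehat Y_k$ be $Y_k$ applied to its rewards, with the reward just before the run as entry $0$.

Fine scales are noisy but carry little progress, so we average them over many runs. For each arm and each $k$, divide the successive runs of that arm into *batches* of $2^{p-k}$ runs.

**Tracking** There are epochs $p=p_0,p_0+1,\dots$, where $p_0$ is the least non-negative integer with $2^{p_0}\ge\max\{h,\kappa\}$. Let
$$\epsilon_p:=(h/2^p)^{3/2}+(\kappa/2^p)^{1/2}\le2,\qquad \beta_k:=3\rho\,2^{p-k}\epsilon_p .$$
Epoch $p$ consists of one pull of arm $1$ followed by $K\lceil1/\epsilon_p\rceil$ runs, or unlimited runs if $\epsilon_p=0$. The index $B_i$ is the minimum of $2\rho$ and of the values
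$$2^{-p}\sum_{\text{runs in the batch}}\widehat Y_k+\beta_k \tag{1}$$
over all scales $k$ and all batches of arm $i$ completed in this epoch.

Runs $1$ and $2$ use arm $1$. At the end of run $r$, update the indices. If $\max_iB_i<\rho$, the phase ends. Otherwise, assign an arm with the largest index to run $r+2$, if the epoch has such a run. Assigning arms one run in advance lets consecutive runs share a reward without selection bias.

**Regret Analysis** The following bound does not require Assumption 3.2.

**Theorem 4.4.** *Under Assumption 3.1,*
$$\mathcal R(\texttt{R-sh-UCB},T)\lesssim K+\Phi(\Lambda)+K\nu T+(K\nu T)^{1/3}\Lambda^{2/3}.$$

**Corollary 4.5.**

1. *Let $1\le L\le T$. Over rising instances with $\nu=0$ and $\Lambda\le L$, the minimax regret is $\widetilde\Theta(\min\{T,K+\Phi(L)\})$. The same holds for $\nu\le1/T$ if $\sigma\ge T^{-1/3}$.*
2. *Let $\sigma=1$, $\nu=0$, and let $T$ exceed an absolute constant. Over tight rising instances with increments at most $4/T$, the minimax policy regret is $\widetilde\Theta(\min\{T,K^{3/5}T^{4/5}\})$. The upper bound also holds for tight instances with arbitrary increments if $v+G(v)$ is non-decreasing.*

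Ignoring logarithms, the additive $K$ and the cap at $T$, part 1 describes three regimes.

| Loss of the guaranteed curve | Worst-case loss of an optimal learner |
|---|---|
| $\Lambda\le\sigma\sqrt T/K$ | $K\Lambda$ |
| $\sigma\sqrt T/K\le\Lambda\le\sigma K^{3/2}\sqrt T$ | $(K\Lambda)^{3/5}(\sigma^2T)^{1/5}$ |
| $\Lambda\gg\sigma K^{3/2}\sqrt T$ | $(1+o(1))\Lambda$ |

## 5. Competing with the Best Arm

An optimizer may do much better over many steps than its one-step guarantee suggests. Define its *learning curve* and its loss by
$$\mu_i(n):=\inf_{\theta\in\Theta}\mathbb E\big[F\text{ after }n\text{ pulls of arm }i\text{ from }\theta\big],\qquad L_i:=\sum_{n=1}^T\big(F^*-\mu_i(n)\big).$$
If a warm start never hurts arm $i$, then $L_i$ is simply the loss of running it alone from $\theta_0$. Let $L_{\min}:=\min_iL_i$.

**Theorem 5.1.** *Every rising instance satisfies $\Lambda\le4L_{\min}+2$. Consequently,*
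$$L(\texttt{R-sh-UCB},T)\le4L_{\min}+\widetilde{\mathcal O}\Big(K+\Phi(L_{\min})+K\nu T+(K\nu T)^{1/3}L_{\min}^{2/3}\Big).$$

**Theorem 5.2.** *For every $\varepsilon\in(0,1)$ there are $K$ and $A$ with the following property. For every $T\ge A$ and every policy $\pi$, some rising instance with $\sigma=\nu=0$ satisfies*
$$L(\pi,T)\ge(4-\varepsilon)L_{\min}+T/A .$$

Thus the constant cannot be lowered, even at the price of an arbitrary additive term that is $o(T)$ for fixed $K$.

**Remark 5.3 (Comparison with Rested Bandits).** With separate parameters, the factor is $\Omega(K)$. Give a random arm the payoff $\min\{1,n/(2n_0)\}$ at its $n$-th pull, and the others $\min\{1/2,n/(2n_0)\}$. The best arm loses at most $n_0$ relative to the payoff $1$. Arms are indistinguishable during their first $n_0$ pulls. For $T=\lfloor K/2\rfloor n_0$, with probability at least $1/2$ the best arm is never pulled beyond that point. The expected loss is then at least $T/4\ge(K-1)n_0/8$.

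## 6. Discussion and Conclusions

Sharing the parameter vector reduces the multiplicative cost of selecting an optimizer from order $K$ to $4$. The remaining cost of noisy evaluations is described, up to logarithms, by $\Phi$.

The results have limits. The algorithm uses $\sigma$, $\nu$ and $T$. We have not shown that the terms in $\nu$ are optimal, nor found the best multiplicative constant for each fixed $K$. Arms that lower the objective in expectation, such as stochastic gradient steps that are too large near the optimum, fall outside Assumption 3.1. Handling them probably requires the ability to restore earlier parameters.

## A. Proofs and Derivations

### A.1. Regret Decomposition

Define
$$\bar x_t:=\max_{0\le u\le t}x_u,\qquad \tau(v):=\#\{t\in[T]:\bar x_t<v\},\qquad V:=\{v:S(v)\le T,\ G(v)\ge T^{-2}\}.$$
Integrals without a domain are over $[x_0,F^*]$. The *delay* of the rounds $u+1,\dots,t$ is $(t-u)-\big(S(\bar x_t)-S(\bar x_u)\big)$. Delays add up over consecutive intervals, and never exceed the number of rounds. The difference $\tau(v)-S(v)$ is at most the delay of the first $\tau(v)$ rounds.

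**Lemma A.1.** *We have $\Lambda\le\int\min\{T,S\}\le\Lambda+1$, and*
$$\sum_{t=1}^T(F^*-\bar x_t)=\int\tau\le\Lambda+2+\int_V(\tau-S).$$

*Proof.* Since $S$ is left-continuous, $v(t)<v$ holds exactly when $t<S(v)$. Hence $\Lambda=\int\#\{t\in[T]:t<S(v)\}\,dv$, which gives the first claim. The identity for $\int\tau$ follows in the same way.

Levels with $S>T$ contribute at most $0$ to $\int(\tau-\min\{T,S\})$. Since $\int_{\{S\le T\}}dv/G\le T$, the levels with $S\le T$ and $G<T^{-2}$ have measure at most $1/T$. They contribute at most $1$. ∎

### A.2. Proofs of Proposition 4.1 and Theorem 4.3

*Proof of Proposition 4.1.* If $G(x_{t-1})>0$, an oracle step gains at least $G(x_{t-1})$ and so raises $S$ by at least $1$. If $G(x_{t-1})=0$, then $S=\infty$ above $x_{t-1}$. By induction, $x_t\ge v(t)$.

Now take any policy on a tight instance, and let $y_t:=\max\{x_0,x_t-G(x_0)\}$. Then $y_t\le x_{t-1}$, so $G\ge G(x_{t-1})\ge y_t-y_{t-1}$ on $[y_{t-1},y_t]$. Thus $S(y_t)\le t$ and $x_t\le v(t)+G(x_0)$.

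Suppose also that $v+G(v)$ is non-decreasing. Then $G$ is $1$-Lipschitz. For $x\le y\le x+G(x)$ with $G(y)>0$,
$$S(y)-S(x)\le\int_0^{G(x)}\frac{du}{\max\{G(y),G(x)-u\}}=1+\ln\frac{G(x)}{G(y)} .$$
Let $v_1$ be the largest level with $G\ge T^{-2}$, or $x_0$ if there is none. For $x_0<v\le v_1$, summing along the sequence $\min\{x_t,v\}$ gives $\tau(v)\ge\min\{T,S(v)\}-1-2\ln T$.

If $v_1<F^*$, then $G(v_1)\le T^{-2}$, and induction gives $x_t\le v_1+tT^{-2}$. So $\tau(v)=T$ for $v>v_1+1/T$. Integrating, $\int\tau\ge\Lambda-2-2\ln T$. ∎

*Proof of Theorem 4.3.* Before round $t$, every index satisfies $B_i\ge g_i(x_{t-1})$. The pulled arm therefore has index $B\ge G(x_{t-1})$. If its new index is $B'$, the delay of the round is at most $1-B'/B\le\min\{1,\ln(B/B')\}$.

Fix $v\in V$. During the first $\tau(v)$ rounds, $B\ge T^{-2}$. For each arm, all of its pulls but the last contribute at most $2\ln T$ by telescoping, and the last contributes at most $1$. Lemma A.1 completes the proof. ∎

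### A.3. Proof of Theorem 4.4

The proof has three steps.

1. Lemmas A.2–A.4 show that the tests and indices are valid.
2. Lemmas A.5 and A.6 bound the delay in reaching each level.
3. We integrate over levels.

Write $Z_t:=x_t-x_{t-1}$ and $\gamma_t:=\gamma_{I_t}(\theta_{t-1})$.

**Lemma A.2.** *$Y_k(z)$ is a combination of the differences $z_l-z_{l-1}$ with weights in $[0,1]$ that sum to $2^k$. As a linear form in $z$, its squared coefficients sum to at most $2^{1-k}$.*

*Proof.* For $k\le p$, the weight of $z_l-z_{l-1}$ in $D_k$ is $\min\{1,\,l/2^k,\,(\ell+1-l)/2^k\}$. This is non-increasing in $k$, and $D_{p+1}=0$. Taking $z_l=l$ gives $D_k=\ell+1-2^k$, so the weights of $Y_k$ sum to $2^k$.

For $k<p$, the form $Y_k$ has $2^{k+2}$ non-zero coefficients, each equal to $\pm2^{-k-1}$. For $k=p$, it has $2^{p+1}$ coefficients equal to $\pm2^{-p}$. ∎

The statistic of a test, and the sum of $\widehat Y_k$ over a batch, both have the form $\sum_t\alpha_tR_t$. In both cases $\sum_t\alpha_tx_t=\sum_t\omega_tZ_t$ with weights $\omega_t\in[0,1]$. Each arm involved has total weight $W$, and $\sum_t\alpha_t^2\le A$, where
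$$(W,A)=\Big(w_m,\frac{2}{mw_m}\Big)\ \text{ for a test},\qquad (W,A)=\big(2^p,\ 4\cdot2^{p-2k}\big)\ \text{ for a batch}.$$
For a test, this holds because it averages differences at lag $mw_m$, each containing $w_m$ pulls of every arm in the group. For a batch, it follows from Lemma A.2, since each reward is used by at most two runs. In both cases $W\ge\kappa$.

**Lemma A.3.** *With probability at least $1-1/T$, the following hold.*

(a) *For all $0\le u<t\le T$, we have $x_t-x_u\ge\frac12\sum_{l=u+1}^t\gamma_l-\zeta$. In particular, $\bar x_t-\zeta\le x_t\le\bar x_t$.*

(b) *For every completed test or batch,*
$$\Big|\sum_t\alpha_t\xi_t\Big|\le\sigma\sqrt{2A\iota},\qquad \sum_t\omega_tZ_t\ge\Big(1-\tfrac12\sqrt{\kappa/W}\Big)\sum_t\omega_t\gamma_t-\rho\sqrt{\kappa W}.$$

*Proof.* For predictable $\alpha_t$ with $\sum_t\alpha_t^2\le A$, the subgaussian martingale inequality shows that the noise bound fails with probability at most $2e^{-\iota}$.

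If $\nu=0$, then $Z_t=\gamma_t$ and the other inequalities are immediate. Otherwise, fix $\eta\in(0,1]$, let $\lambda=\eta/\nu$, and let $\omega_t\in[0,1]$ be predictable. By Assumption 3.1,
$$\exp\Big(-\lambda\sum_{l\le t}\omega_l(Z_l-\gamma_l)-\frac{\lambda\eta}{2}\sum_{l\le t}\omega_l\gamma_l\Big)$$
is a supermartingale. Hence $\sum_t\omega_tZ_t\ge(1-\eta/2)\sum_t\omega_t\gamma_t-\zeta/\eta$, except with probability $e^{-\iota}$. Take $\eta=1$ for (a) and $\eta=\sqrt{\kappa/W}$ for (b).

We check predictability. Identify a test by its first round, and condition on the history before it. Its coefficients are then fixed.

Identify a batch by the first round of its epoch, its arm, its scale and its ordinal number. Condition on the history before the epoch, which fixes $\rho$ and $p$. The coefficients of a round in run $r$ depend only on the arms assigned to runs $1,\dots,r+1$, and these are known before run $r$ starts. If a run is cancelled, the batch containing it is never completed, so coefficients already assigned to that batch are harmless.

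There are at most $T^2$ intervals, $T$ tests and $2T^4$ batches to consider. The failure probability is at most $10T^4e^{-\iota}=1/T$. ∎

We work on this event from now on.

**Lemma A.4.** *Throughout the phase with threshold $\rho$, we have $G(\bar x_t)\le2\rho$. Moreover:*

(a) *A passed test raises $\bar x$ by at least $\rho w_m/4$.*

(b) *During tracking, $B_i\ge g_i(\bar x_t)$ for all $i$.*

(c) *The value (1) is at most $2^{-p}\sum Y_k(\bar x)+2\beta_k$, where $Y_k(\bar x)$ is computed along each run of the batch.*

*Proof.* We use induction on phases. The first claim holds for $\rho=1/2$. Suppose that it holds at the start of a phase, and hence throughout that phase.

Consider a test or batch involving arm $i$ and ending at round $t$. Every pull of arm $i$ in it has expected increment at least $g_i(\bar x_t)$, and $g_i(\bar x_t)\le2\rho$. Lemma A.3 gives
$$\sum_l\omega_lZ_l\ge Wg_i(\bar x_t)-2\rho\sqrt{\kappa W}. \tag{2}$$

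For a test, the choice of $w=w_m$ ensures that
$$\sigma\sqrt{2A\iota}=\frac{2\rho h^{3/2}}{\sqrt{mw}}\le\frac{\rho w}8,\qquad 2\rho\sqrt{\kappa w}\le\frac{\rho w}4,\qquad \zeta\le\frac{\rho w}{64}.$$
If the test fails, (2) gives $g_i(\bar x_t)<\rho$ for every arm in the group. If it passes, its noiseless statistic is at least $3\rho w/8$. This statistic is at most the increase of $\bar x$ plus $\zeta$, which proves (a).

For a batch, divide all error terms by $2^p$. They are bounded as follows.

- The noise is at most $3\rho\,2^{p-k}(h/2^p)^{3/2}$.
- The error in (2) is $2\rho(\kappa/2^p)^{1/2}$.
- Replacing $x$ by $\bar x$ changes each $Y_k$ by at most $2\zeta$. It changes the normalized sum by at most $2\zeta2^{-k}\le2\rho\,2^{p-k}(\kappa/2^p)^{1/2}$.

The first error plus either of the others is at most $\beta_k$. This proves (b) and (c).

Whichever way the phase ends, all arms then satisfy $g_i(\bar x_t)<\rho$. This completes the induction. ∎

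**Lemma A.5.** *Any initial portion of epoch $p$ has delay at most $24(p+1)K2^p$.*

*Proof.* Let $c_r$ be the largest index at the time run $r$ is assigned, with $c_1=c_2=2\rho$. This sequence is non-increasing and lies in $[\rho,2\rho]$. By Lemma A.4(b), $c_r$ bounds $G$ on the levels that $\bar x$ crosses during run $r$.

Let $Y_{r,k}\ge0$ be $Y_k(\bar x)$ along run $r$. Since $\ell=\sum_{k=0}^p2^k$, a completed run has delay at most
$$\sum_{k=0}^p\big(2^k-Y_{r,k}/c_r\big).$$

Fix a scale $k$ and an arm with completed runs $r_1<\dots<r_N$. Consider a batch $r_a,\dots,r_b$ with $b+2\le N$. It is complete when run $r_{b+2}$ is assigned, so $c_{r_{b+2}}$ is at most its value (1). Lemma A.4(c) gives
$$\sum_{j=a}^b\Big(2^k-\frac{Y_{r_j,k}}{c_{r_j}}\Big)\le2^p-\frac{\sum_{j=a}^bY_{r_j,k}}{c_{r_a}}\le\frac{2^p}{\rho}\big(c_{r_a}-c_{r_{b+2}}+2\beta_k\big).$$

Over all such batches, the differences $c_{r_a}-c_{r_{b+2}}$ sum to at most $2\rho$, since each decrement is counted at most twice. There are at most $N2^{k-p}$ of these batches. At most $2^{p-k}+1$ runs lie outside them, and each contributes at most $2^k$. The total for this arm and scale is at most $2^p(4+6\epsilon_pN)$.

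The epoch has at most $K\lceil1/\epsilon_p\rceil$ runs, and $\epsilon_p\le2$. Summing over arms gives at most $22K2^p$ per scale. The opening pull and an unfinished run add at most $2^{p+1}$. ∎

**Lemma A.6.** *For $v\in V$, write $n=S(v)$ and $g=G(v)$. Then*
$$\tau(v)-n\lesssim K+\frac{K\nu}{g}+\Big(\frac{K\nu}{g}\Big)^{1/3}n^{2/3}+\min\Big\{Kn,\ K^{3/5}\Big(\frac\sigma g\Big)^{2/5}(nT)^{1/5}\Big\}. \tag{3}$$

*Proof.* Consider only the first $\tau(v)$ rounds. During them, $S(\bar x)$ increases by at most $n\le T$. Every phase that starts within them has $2\rho\ge g\ge T^{-2}$. There are therefore $\mathcal O(\ln T)$ phases, each with $h\lesssim(\sigma/g)^{2/3}$ and $\kappa\lesssim\nu/g$. It suffices to bound the delay of one phase by the right side of (3).

*Screening.* We show that its duration $d$ satisfies
$$d\lesssim K(1+\nu/g)+\min\big\{Kn,\ (Kh)^{3/4}n^{1/4}\big\}. \tag{4}$$
This is enough, because $d\le T$ and $\min\{T,(Kh)^{3/4}n^{1/4}\}\le(Kh)^{3/5}(nT)^{1/5}$.

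Stage $m$ has at most $2K/m$ tests, so it lasts at most $4Kw_m$ rounds. If $m$ is the last stage entered, summing over stages gives
$$d\lesssim K(1+\kappa)+Khm^{-1/3}.$$

Suppose that $m<K$. Then stage $2m$ was completed. By Lemma A.4(a) and $G\le2\rho$, it raised $S(\bar x)$ by at least $Kw_{2m}/(16m)$. Hence $Khm^{-4/3}\lesssim n$. This gives both $Khm^{-1/3}\lesssim Kn$ and $Khm^{-1/3}\lesssim(Kh)^{3/4}n^{1/4}$, proving (4).

Suppose instead that $m=K$. Screening then consists of cycling through all the arms. Split its rounds into $\mathcal O(\ln T)$ intervals, on each of which $G(\bar x_t)\in(q,2q]$ for some $q\ge g/2$.

If an interval has more than $bK$ rounds, the arm attaining $G(\bar x_t)$ at its end is pulled at least $b$ times after its first round. Each of these pulls has expected increment above $q$. By Lemma A.3(a), $\bar x$ rises by at least $bq/2-2\zeta$, so $S(\bar x)$ rises by at least $b/4-\zeta/q$. Thus $b\le4n+8\zeta/g$, and
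$$d\lesssim K(1+\nu/g)+\min\{Kn,\ K^{2/3}h\}.$$
The minimum is at most $(Kn)^{1/4}(K^{2/3}h)^{3/4}=(Kh)^{3/4}n^{1/4}$, proving (4) again.

*Tracking.* If tracking starts, stage $1$ was completed and raised $S(\bar x)$ by at least $Kw_1/8$. Therefore
$$K(1+h+\kappa)\lesssim n. \tag{5}$$

Let $d$ now be the duration of tracking, and $p$ the last epoch entered. If $p=p_0$, then $2^p\lesssim1+h+\kappa$. Otherwise epoch $p-1$ was completed, so $K2^{p-1}\le d\,\epsilon_{p-1}$. In both cases $p=\mathcal O(\ln T)$ and
$$K2^p\lesssim K(1+h+\kappa)+(Kh)^{3/5}d^{2/5}+(K\kappa)^{1/3}d^{2/3}.$$

By Lemma A.5, the delay of tracking is $\lesssim K2^p$. It is also at least $d-n$. Using (5), we get $d\lesssim n+n^{3/5}d^{2/5}+n^{1/3}d^{2/3}$, and hence $d\lesssim n$. Using (5) once more, the delay is
$$\lesssim K+(Kh)^{3/5}n^{2/5}+(K\kappa)^{1/3}n^{2/3}.$$
The middle term is $\lesssim n$ by (5), and is at most $(Kh)^{3/5}(nT)^{1/5}$. ∎

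*Proof of Theorem 4.4.* The failure of Lemma A.3 contributes at most $1$ to the regret, and replacing $x_t$ by $\bar x_t$ costs at most $T\zeta$. By Lemma A.1, it remains to integrate (3) over $V$. We have
$$\int_VS\le\Lambda+1,\qquad \int_V\frac1G\le T,\qquad \int_V\frac1{G(1+S)}\le\ln(1+T).$$
Hölder's inequality gives $\int_VG^{-1/3}S^{2/3}\le T^{1/3}(\Lambda+1)^{2/3}$, and
$$\int_VG^{-2/5}S^{1/5}\le\int_V(1+S)^{3/5}\Big(\frac1{G(1+S)}\Big)^{2/5}\le(\Lambda+2)^{3/5}\big(\ln(1+T)\big)^{2/5}.$$
This proves the bound with $\Lambda+2$ in place of $\Lambda$. Finally, $\Phi$ is subadditive, $\Phi(2)\le2K$, and $(K\nu T)^{1/3}\le1+K\nu T$. ∎

### A.4. Proofs of Theorem 4.2 and Corollary 4.5

*Proof of Theorem 4.2.* We draw the instance at random and bound the average regret.

First let $\Theta=\{0,1\}$, $F(\theta)=\theta$ and $\theta_0=0$. One uniformly chosen arm moves the parameter to $1$, and the others leave it unchanged. Then $\Lambda=0$, and the expected loss is at least
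$$\sum_{t\le\min\{K,T\}}(1-t/K)\ge\min\{K,T\}/4 .$$

Now set
$$\tilde\sigma^2:=\frac{\sigma^2}{(2+\ln T)^3},\qquad X:=\min\big\{T,\ KL,\ (KL)^{3/5}(\tilde\sigma^2T)^{1/5}\big\}.$$
Given the first bound, it suffices to prove regret at least $c'X-3$ when $X\ge16$, for an absolute $c'>0$.

Both constructions below use the multipliers $e_t$ of the masking rule in Appendix B. The parameter stores the payoff $x$, initially $0$, and the variables needed by that rule. The set $\Theta$ consists of the reachable parameters. Increments are truncated at $\Delta-x$, so that $F^*=\Delta$. Condition (7) of Lemma B.1 reads $a^2(4sw/K)^3\le\tilde\sigma^2$.

If $G(v)\ge\min\{\Gamma(v),\Delta-v\}$ for a positive function $\Gamma$, and $S_0(v):=\int_0^vdu/\Gamma(u)$, then
$$\Lambda\le\int S=\int\frac{\Delta-u}{G(u)}\,du\le\int S_0+\Delta. \tag{6}$$

**Case (i): $X\ge704L$.** Let
$$s=\lceil X/L\rceil\in[2,K],\qquad \Delta=\frac X{4T},\qquad a=\frac{\Delta}{6T}.$$
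Draw the hidden arm uniformly, and let the increment be $\min\{ae_t,\Delta-x\}$. The instance is rising, since both terms are non-increasing along consecutive pulls of one arm. By (6) with $\Gamma=sa$,
$$\Lambda\le\frac{\Delta^2}{2sa}+\Delta\le\frac{3X}{4s}+\frac14\le L .$$

Apply Lemma B.1 with $w=T$ to the process without truncation. Its condition holds because $s\le2X/L$ gives
$$a^2(4sT/K)^3\le\frac{X^5}{TK^3L^3}\le\tilde\sigma^2 .$$
With probability at least $1/44$, the final payoff is at most $a\big(T+2(s-1)T/K\big)\le\Delta/2$. On this event truncation never occurs, so the two processes coincide. The expected loss is at least $T\Delta/88=X/352$, and the regret is at least $X/704$.

**Case (ii): $X<704L$.** Let $s=2$ and
$$M=1+\lceil2L/X\rceil,\qquad w=\Big\lfloor\frac T{4M}\Big\rfloor,\qquad \Delta=\frac LT,\qquad a=\frac{\Delta}{4M^2(w+1)} .$$
Since $16\le X\le T$, we have $2\le M\le T/4$ and $w\ge T/(8M)$. Also $M\le1410L/X$.

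Divide $[0,\Delta)$ into $M$ half-open bands of equal width. Each band has its own hidden arm, drawn independently and uniformly. The masking rule restarts whenever a new band is entered. A pull made from band $k$ has increment
$$\min\{2a(2M-k)+ae_t,\ \Delta-x\}.$$
Put $\Gamma_k:=2a(2M-k+1)$, and let $\Gamma=\Gamma_k$ on band $k$. Before truncation, increments in band $k$ lie in $[\Gamma_{k+1},\Gamma_k]$, so the instance is rising. The hidden arm of band $k$ gains $\Gamma_k$ there, and at least as much in earlier bands. Hence $G(v)\ge\min\{\Gamma(v),\Delta-v\}$, and the instance is tight. Also $\Lambda\le T\Delta=L$.

Each band has width $(w+1)\Gamma_1$, and all untruncated increments lie in $[\Gamma_1/2,\Gamma_1]$. Thus the first $w$ pulls from a band stay in it and are not truncated. Every policy reaches $\Delta$ within $2M(w+1)\le T$ rounds.

Apply Lemma B.1 to these $w$ pulls, conditionally on everything that happened before the band was entered. Its condition holds because $M\ge2L/X$ gives
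$$a^2(8w/K)^3\le\frac{8L^2}{TM^5K^3}\le\frac{X^5}{4TK^3L^3}\le\tilde\sigma^2 .$$
Let $E_k$ be the event that at most $w/2$ of these pulls use the hidden arm of band $k$. Then $\Pr(E_k)\ge1/44$. On $E_k$, the $w$ pulls gain at most $w\Gamma_k-aw/2$, so they raise $S_0$ by at most $w-w/(8M)$.

Every pull raises $S_0$ by at most $1$, except that a pull crossing a boundary may raise it by $\Gamma_k/\Gamma_{k+1}\le1+1/M$. Level $v$ is reached in round $\tau(v)+1$. For $v$ in the interior of band $k$, it follows that
$$\tau(v)\ge S_0(v)-2+\frac w{8M}\sum_{k'<k}\mathbf 1\{E_{k'}\}.$$
Integrating and using (6), the average regret is at least
$$\frac\Delta M\cdot\frac{w}{8M}\cdot\frac{M(M-1)}{88}-3\ \ge\ \frac{\Delta w}{1408}-3\ \ge\ c'X-3 .\qquad∎$$

*Proof of Corollary 4.5.* Part 1 combines Theorems 4.2 and 4.4 with the trivial bound $T$. If $\nu\le1/T$ and $\sigma\ge T^{-1/3}$, the terms in $\nu$ are at most $K+K^{1/3}L^{2/3}\le K+\Phi(L)$.

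The upper bounds in part 2 follow from Theorem 4.4 and Proposition 4.1. For the lower bound, use Case (ii) with $L=T$. Those instances are tight, with increments at most $\Gamma_1\le4/T$. Their arms are deterministic, so the oracle plays a fixed sequence and $L^*\le\Lambda$. ∎

### A.5. Proofs of Section 5

*Proof of Theorem 5.1.* Fix an arm $i$. Assumption 3.2 gives $\mu_i(n)\le F(\theta)+n\gamma_i(\theta)$ for every $\theta$. Hence $G(u)\ge(\mu_i(n)-u)/n$ for all $n\ge1$.

Let $\varphi(n):=F^*-\mu_i(n)$, which is non-increasing. For $y>0$, let $n(y):=\min\{n\ge1:\varphi(n)\le y/2\}$, with $\min\emptyset=\infty$. At the level $u=F^*-y$, we have $y/G(u)\le2n(y)$. Moreover, $n(y)\le T$ exactly when $y\ge2\varphi(T)$.

Put $u_0:=\max\{x_0,F^*-2\varphi(T)\}$. By Lemma A.1 and Fubini's theorem,
$$\Lambda\le T(F^*-u_0)+\int_{x_0}^{u_0}\frac{F^*-u}{G(u)}\,du\le2\int_0^1\min\{T,n(y)\}\,dy .$$
Since $\min\{T,n(y)\}\le1+\#\{n\in[T]:2\varphi(n)>y\}$, the right side is at most $2+4L_i$. The second claim follows from Theorem 4.4. ∎

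*Proof of Theorem 5.2.* Choose $\eta\in(0,1/2)$ small, then $A>5$ large, then $K$ large, so that
$$4(1-\eta)^3\ln(A/5)\ge(4-\varepsilon)(1+\ln A)+1,\qquad K\ge\eta^{-2}\ln(1+A).$$
Let $n_0:=T/A\ge1$. For $y\in(0,1]$, define
$$\psi_y(r):=\begin{cases}y-\dfrac{y^2r}{4n_0},&0\le r\le2n_0/y,\\[2mm] n_0/r,&r\ge2n_0/y.\end{cases}$$
The linear piece is tangent to $n_0/r$. Thus $\psi_y$ is convex, decreasing, and at most $\min\{1,n_0/r\}$.

We describe the instance through the gap $1-x_t$, initially $1$. A *streak* is a maximal block of consecutive pulls of one arm. After $r$ pulls of a streak that began at gap $y$, the gap is

- $\psi_y(r)$ if the arm is the hidden arm $j$;
- $\max\{\psi_y(r),(1-\eta)y\}$ otherwise.

The parameter stores the current arm, $r$ and $y$. The instance is rising, $F^*=1$, and
$$L_j\le\sum_{n\le T}\min\{1,n_0/n\}\le n_0(1+\ln A).$$

Run $\pi$ on the auxiliary instance with no hidden arm, and let $b:=4n_0(1-\eta)^2\in[n_0,4n_0]$. Within a streak, each pull lowers the gap by at most $y^2/(4n_0)$, and the gap stays at least $(1-\eta)y$. The reciprocal of the gap therefore grows by at most $1/b$ per round. So the gap at round $t$ is at least $b/(b+t)$, and the gaps sum to at least
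$$b\ln\frac{T}{b+1}\ge b\ln(A/5).$$

The final gap is at least $1/(1+A)$. Hence at most $\eta^{-1}\ln(1+A)\le\eta K$ streaks reach their floor $(1-\eta)y$. With the same internal randomness, the trajectory under hidden arm $j$ equals the auxiliary one unless $j$ is the arm of such a streak. For uniform $j$, the expected loss is therefore at least
$$(1-\eta)\,b\ln(A/5)\ge(4-\varepsilon)\,n_0(1+\ln A)+n_0 .$$
Some $j$ attains this bound, which proves the claim. ∎

## B. Technical Lemma

**The Masking Rule** Fix an integer $s\ge2$ and a hidden arm $j$. Given a sequence of pulls, define $Q_0=0$ and $Q_t=Q_{t-1}+e_t-1$ as follows. A streak is a maximal block of consecutive pulls of one arm. A streak of an arm other than $j$ is *stalled* if $Q>0$ when it begins. Set
$$e_t=\begin{cases}s&\text{if }I_t=j,\\0&\text{if }t\text{ is in a stalled streak},\\2&\text{otherwise, if }Q_{t-1}<0,\\1&\text{otherwise, if }Q_{t-1}=0.\end{cases}$$
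In a non-stalled streak of an arm other than $j$, the counter stays non-positive, so these cases are exhaustive. The multiplier $e_t$ is non-increasing within every streak. If arm $j$ is pulled $n_j$ times in $w$ rounds, then
$$\sum_{t\le w}e_t=w+Q_w\le w+(s-1)n_j .$$

**Lemma B.1.** *Let $j$ be uniform on $[K]$, $\sigma>0$ and $w\le T$. Suppose that for $w$ rounds a learner observes $y_t+aQ_t+\xi_t$, where the $y_t$ are fixed numbers and the $\xi_t$ are independent $\mathcal N(0,\sigma^2)$ variables. If*
$$a^2\Big(\frac{4sw(2+\ln T)}{K}\Big)^3\le\sigma^2, \tag{7}$$
*then, with probability at least $1/44$, arm $j$ is pulled at most $\min\{w/2,\,2w/K\}$ times.*

*Proof.* First fix a sequence of $w$ pulls. For each candidate $j$, let $Q^j$ be its counter, $n_j$ its number of pulls, and $z_j$ the number of rounds in stalled streaks.

*Step 1: $\sum_t(Q^j_t)^2\le(sn_j+z_j)^3$.* The positive part of $Q^j$ increases only at pulls of $j$, by at most $s-1$ each time. Any other pull made while $Q^j>0$ lowers it by one. So $Q^j\le sn_j$, and it is positive in at most $sn_j$ rounds.

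The counter becomes negative only in a stalled streak. If that streak has length $l$, the counter reaches depth at most $l-1$. It then rises by at least one per round until it is non-negative. This excursion contributes at most $2\sum_{d<l}d^2\le l^3$. Summing over streaks proves the claim.

*Step 2: at any time $t$, at most $s(1+\ln T)$ candidates have $Q^j_t>0$.* Suppose that $Q^j_t>0$, and let $u<t$ be the last time with $Q^j_u\le0$. Round $u+1$ pulls $j$, and every pull of another arm in $(u,t]$ is stalled. Hence $j$ is pulled more than $(t-u)/s$ times in $(u,t]$.

Give round $l\le t$ the weight $1/(t-l+1)$. The pulls of $j$ then have total weight above $1/s$, while all the rounds together weigh at most $1+\ln T$. This proves the claim.

*Step 3: many candidates leave little trace.* Applying Step 2 at the start of each streak gives $\sum_j(sn_j+z_j)\le sw(2+\ln T)$. By Markov's inequality, Step 1 and (7), at least $3K/4$ candidates satisfy $a^2\sum_t(Q^j_t)^2\le\sigma^2$. At least $K/2$ candidates satisfy $n_j\le\min\{w/2,2w/K\}$.

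Let $\mathcal E_j$ be the event that $j$ has both properties. Every sequence of pulls belongs to at least $K/4$ of these events.

*Step 4: change of measure.* Let $\mathbb P_j$ be the law of the interaction with hidden arm $j$, and $\mathbb P_0$ its law with observations $y_t+\xi_t$. Step 3 gives $\frac1K\sum_j\mathbb P_0(\mathcal E_j)\ge\frac14$. Under $\mathbb P_j$,
$$\Big(\frac{d\mathbb P_0}{d\mathbb P_j}\Big)^2=\exp\Big(-\sum_t\frac{2aQ^j_t\xi_t+2a^2(Q^j_t)^2}{\sigma^2}\Big)\cdot\exp\Big(\sum_t\frac{a^2(Q^j_t)^2}{\sigma^2}\Big).$$
The first factor has mean $1$, because $Q^j_t$ is determined before $\xi_t$ is drawn. The second is at most $e$ on $\mathcal E_j$. By the Cauchy–Schwarz inequality, $\mathbb P_0(\mathcal E_j)^2\le e\,\mathbb P_j(\mathcal E_j)$. Jensen's inequality then gives
$$\frac1K\sum_j\mathbb P_j(\mathcal E_j)\ge\frac1{16e}\ge\frac1{44}.\qquad∎$$
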